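# From Calibrated Queries to Accurate Posteriors: Sharp Rates for Multi-label Networks under Latent Factor Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a calibrated multi-label network can be from the true label posteriors. Cheng and Vasconcelos add calibration constraints on label pairs, and score conjunctive retrieval queries by multiplying label probabilities. We determine how much calibration of these query scores guarantees. Suppose that the posteriors of $T$ labels are Lipschitz functions of $d$ unobserved factors, and that the network has bounded logits but is otherwise arbitrary. If its scores are calibrated on all queries of length at most $k$, for a fixed even $k<d$, its worst-case mean squared posterior error is $\Theta(T^{-k/d})$ for conditionally independent labels and $\Theta(T^{-k/(d+k)})$ under arbitrary dependence. Queries of length $k+1$ improve neither rate. For independent labels and even $k>d$, the error reaches a floor of $\Theta(1/T)$. For $k<d$ we also obtain the sharp rates at every level of average calibration error. The upper bounds use a square function inequality and chaining. The matching examples are built from BCH codes and majority votes.

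## 1. Introduction

Calibration is a statement about averages. Among the images to which a calibrated network assigns probability $0.3$, a fraction $0.3$ carry the label. Decisions about a single image need more: the output should be close to the posterior probability for that image. A network that ignores its input and reports label frequencies has the first property and can be very far from the second.

Multi-label problems offer many more averages to check. Cheng and Vasconcelos [4] exploit this with their *label pair regularizer* (LPR), which calibrates the probability that one label of a pair is present, given that exactly one is. They also evaluate networks on retrieval queries such as "dog and ball, but no car", scored by a product of label probabilities. It is natural to combine the two ideas and require that all query scores up to some length be calibrated. How close to the true posteriors does this force a network to be, and at what point do more constraints stop helping?

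We answer this question when the $T$ posteriors are Lipschitz functions of $d$ latent factors. The factors need not be known, and the network need not be smooth or be a function of them. The contributions are as follows.

- Matching upper and lower bounds on the posterior error of networks with bounded logits, jointly in the number of labels and the calibration error. They hold for query lengths $k\ge2$ with $2\lfloor k/2\rfloor<d$, both with and without the independence assumption of [4] (Theorem 1).
- A threshold at the latent dimension. With independent labels, bounded logits and exact calibration, the error *summed over all labels* stays bounded as $T$ grows if $2\lfloor k/2\rfloor>d$, and can grow polynomially if $2\lfloor k/2\rfloor<d$ (Corollary 1 and Theorem 2).
- Extensions to arbitrarily rare labels, for independent labels and exact calibration (Theorem 3).

## 2. Related Works

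**Multi-label Calibration.** The analysis of [4] concerns strict properness of per-label losses. For label pairs, it shows that correct pair odds are *necessary* for correct posteriors [4, Lemma 1]. Henning et al. [10] study how per-label calibration should be measured. We ask to what extent calibration constraints are *sufficient*.

**Grouping Loss.** The posterior error that remains after calibration is known as the grouping loss [12, 14]. Without assumptions, one label per input does not in general allow it to be certified small [3]. Johnson et al. [11] and Ahdritz et al. [1] overcome this with repeated independent annotations of the same input, and need no structural assumptions. We use one annotation of many different labels, at the price of a latent factor assumption.

**Latent Trait Models.** Douglas [6] and He [9] show that one-dimensional nonparametric item response models become identifiable as the number of items grows. Cui and Xu [5] give quantitative bounds for models with flexible latent distributions. These results compare two latent models that induce the same response distribution. Here the competitor is an arbitrary network, the constraints involve only $k$ labels at a time, and they may hold approximately. We know of no earlier rates for this problem.

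**Superorthogonality and Limited Independence.** Gressman, Pierce, Roos and Yung [8] proved a square function inequality for families whose products over distinct indices have mean zero; see also [13]. Lemma 2 is an approximate version, in a form familiar for martingales [15]. Its proof follows their strategy of a pointwise inequality, and uses a symmetric polynomial bound of the kind in [7]. Chaining in $L^q$ is classical [16]. Our examples use the BCH construction of $k$-wise independent bits [2]. The exponent $\lfloor k/2\rfloor$ is the one in Rao's bound for orthogonal arrays [17].

## 3. From Calibration to Accuracy

### 3.1. Preliminaries

**Notations.** We write $|v|$ for the Euclidean norm, $u\circ v$ for the coordinatewise product, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters $k,d,\tau$ introduced below. Throughout, $T\ge k\ge2$ and $\kappa=2\lfloor k/2\rfloor$.

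An example $x$ has labels $y\in\{0,1\}^T$, with posteriors $\eta_t(x)=P(y_t=1\mid x)$. A network is any measurable map $p:\mathcal X\to[0,1]^T$. With $e=\eta-p$, its *posterior error* is

$$\mathrm{Err}(p)=\frac1T\,\mathbb E|e(x)|^2 .$$

This is its excess Brier risk per label.

A query $Q=(\mathcal P,\mathcal N)$ consists of disjoint sets of desired and undesired labels, and has length $|\mathcal P|+|\mathcal N|$. Its relevance indicator and its score [4, Eq. (23)] are

$$Y_Q=\prod_{t\in\mathcal P}y_t\prod_{t\in\mathcal N}(1-y_t),\qquad s_Q=\prod_{t\in\mathcal P}p_t\prod_{t\in\mathcal N}(1-p_t).$$

**Definition 1.** *Let $\mathrm{CE}(Q)=\mathbb E\,\big|\mathbb E[Y_Q\mid s_Q]-s_Q\big|$. A network is $(k,\varepsilon)$-calibrated if, for each $1\le j\le k$, the average of $\mathrm{CE}(Q)$ over the $2^j\binom Tj$ queries of length $j$ is at most $\varepsilon$.*

Each query is thus tested only through its own reliability diagram. We use three assumptions. The first is the one under which [4] derives the product score.

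**Assumption 1 (Independence).** *The labels are mutually independent given $x$.*

**Assumption 2 (Latent factors).** *There are a measurable $z:\mathcal X\to[0,1]^d$ and functions $g_t:[0,1]^d\to[0,1]$, each 1-Lipschitz in the sup norm, with $\eta_t(x)=g_t(z(x))$.*

**Assumption 3 (Bounded logits).** *For a fixed $\tau\in(0,1/4]$, all outputs $p_t(x)$ lie in $[\tau,1-\tau]$.*

Some restriction like Assumption 2 is needed. If $y=x$ is uniform on $\{0,1\}^T$, then $p\equiv1/2$ is calibrated on every query and has error $1/4$.

Let $W^{\rm dep}_k(T,\varepsilon)$ be the supremum of $\mathrm{Err}(p)$ over all distributions and $(k,\varepsilon)$-calibrated networks satisfying Assumptions 2 and 3. Let $W^{\rm ind}_k(T,\varepsilon)$ be the supremum when Assumption 1 is also imposed.

### 3.2. Label Pair Constraints

LPR estimates $\beta^{tt'}=P(y_t=1\mid y_t\ne y_{t'},x)$ by

$$\widehat\beta^{tt'}=\frac{p_t(1-p_{t'})}{p_t(1-p_{t'})+p_{t'}(1-p_t)} .$$

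These constraints do not force a small error, however many labels there are. Let $x$ be uniform on $[0,1]$, with conditionally independent labels and $\eta_t(x)=x$. The network $p\equiv1/2$ is calibrated on each label, and $\widehat\beta^{tt'}=\beta^{tt'}=1/2$ almost everywhere. Yet its error is $1/12$ for every $T$.

A pair *query* exposes this network. It assigns probability $1/4$ to two labels occurring together, while the true frequency is $1/3$.

### 3.3. Sharp Rates

**Theorem 1.** *Let $\kappa<d$. For all $T\ge k$ and $\varepsilon\in[0,1]$,*

$$W^{\rm ind}_k(T,\varepsilon)\asymp\min_{q\in\{2,4,\dots,\kappa\}}\Big(T^{-q/d}+\varepsilon^{2/(d+q)}\Big),\tag{1}$$

$$W^{\rm dep}_k(T,\varepsilon)\asymp\min_{q\in\{2,4,\dots,\kappa\}}\Big(T^{-q/(d+q)}+\varepsilon^{2/(d+q)}\Big).\tag{2}$$

*The lower bounds hold already for the constant network $p\equiv1/2$, with $x$ uniform on $[0,1]^d$.*

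**Corollary 1.** *If $\kappa<d$, then $W^{\rm ind}_k(T,0)\asymp T^{-\kappa/d}$ and $W^{\rm dep}_k(T,0)\asymp T^{-\kappa/(d+\kappa)}$.*

Exact calibration on queries of length at most two therefore drives the error to zero as $T$ grows. Length three leaves the rate unchanged, and length four improves it.

The gain from longer queries requires high precision. By (1), for independent labels they improve on pairs by at most a constant factor when $\varepsilon\ge T^{-1-4/d}$. For fixed $\varepsilon>0$ and large $T$, both rates become $\varepsilon^{2/(d+2)}$, which pairs already attain.

Under exact calibration and independence, the rate stops improving once the query length passes the latent dimension.

**Theorem 2.** *If $\kappa>d$, then $W^{\rm ind}_k(T,0)\asymp1/T$. If $\kappa=d$, then $1/T\lesssim W^{\rm ind}_k(T,0)\lesssim(\log T)^2/T$. Moreover, for all $T\ge k\ge2d$,*

$$\frac{d}{48\,T}\le W^{\rm ind}_k(T,0)\le C_\tau\frac dT ,$$

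*where $C_\tau$ depends only on $\tau$.*

| Exact constraints | Independent labels | Arbitrary dependence |
|---|---|---|
| Single labels and LPR odds | $\Theta(1)$ | $\Theta(1)$ |
| Queries, $\kappa<d$ | $\Theta(T^{-\kappa/d})$ | $\Theta(T^{-\kappa/(d+\kappa)})$ |
| Queries, $\kappa>d$ | $\Theta(1/T)$ | not determined here |

Table 1. Worst-case posterior error under Assumptions 2 and 3.

### 3.4. Orthogonality of the Residuals

The upper bounds come from testing each query with the weight $1/s_Q$, and combining queries that differ in which labels are undesired. Define

$$r_t=\frac{y_t-p_t}{p_t(1-p_t)},\qquad f_t=\mathbb E[r_t\mid x]=\frac{e_t}{p_t(1-p_t)} .$$

For a random vector $Z\in\mathbb R^T$, let $D_q(Z)$ be the average of $|\mathbb E\prod_{t\in S}Z_t|$ over all sets $S$ of $q$ labels.

**Lemma 1.** *Let $p$ be $(k,\varepsilon)$-calibrated and satisfy Assumption 3. For $1\le q\le k$, both $D_q(r)$ and $D_q(p\circ r)$ are at most $(3/\tau)^q\varepsilon$. Under Assumption 1, the same holds with $f$ in place of $r$.*

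This orthogonality prevents the residual vector from being large in any fixed direction. By Assumption 2, the posterior vectors can be approximated using few directions. The residual therefore cannot align with $\eta-p$, whereas $\mathbb E\langle\eta-p,r\rangle\ge T\,\mathrm{Err}(p)$. The Appendix makes this precise and contains all proofs.

## 4. Imbalanced Labels

Most tags are rare, which makes $\tau$ small. Under independence and exact calibration, Assumption 3 can be removed or rescaled in three ways.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Under Assumption 2, for every $(2,0)$-calibrated network and every integer $m\ge1$, fewer than $2m^d$ labels have $\mathbb Ee_t^2>1/(2m^2)$.*

*(b) Let $\kappa<d$ and $\eta_t=\pi_tg_t(z)$, with $z,g_t$ as in Assumption 2 and arbitrary scales $\pi_t\in(0,1]$. If $p$ is $(k,0)$-calibrated and $p_t/\pi_t\in[\tau,1-\tau]$, then $\frac1T\sum_t\mathbb E(e_t/\pi_t)^2\lesssim T^{-\kappa/d}$, uniformly in the scales.*

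*(c) Let $\kappa<d$ and let Assumption 2 hold. Suppose that for every set $S$ of at most $k$ labels, the law of $(y_t)_{t\in S}$ given $(p_t)_{t\in S}$ is the product of Bernoulli laws with these means. Then $\mathrm{Err}(p)\le C_{k,d}\,T^{-\kappa/d}$.*

Part (c) concerns joint calibration of label tuples, which is stronger than calibration of query scores. The two notions coincide for a constant network. The examples of Theorem 1 therefore show that the stronger requirement does not improve the rate.

## 5. Conclusion

For Lipschitz posteriors with $d$ latent factors and networks with bounded logits, calibration of conjunctive queries controls the error of the individual posteriors. For query lengths below $d$, we determined this error up to constants in both the number of labels and the calibration error. The lower bounds limit any guarantee derived from these constraints alone, whatever regularizer enforces them.

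The results concern population constraints and do not provide a training algorithm. Under Assumption 1 the true posterior satisfies the constraints, but under dependence a calibrated network need not exist. Three questions remain open: the logarithmic gap at $\kappa=d$; the rates for $\kappa\ge d$ with dependent labels or $\varepsilon>0$; and whether Assumption 3 can be dropped from Corollary 1.

## Appendix A. Upper Bounds

### A.1. Proof of Lemma 1

For a query of length $j$ we have $s_Q\ge\tau^j$. Conditioning on $s_Q$ gives

$$|\mathbb E[Y_Q/s_Q-1]|\le\tau^{-j}\,\mathrm{CE}(Q).\tag{3}$$

Note that

$$r_t=\frac{y_t}{p_t}-\frac{1-y_t}{1-p_t},\qquad p_tr_t=1-\frac{1-y_t}{1-p_t}.$$

Expand the products over a set $S$ of size $q$. Since $\sum_{\mathcal N\subseteq S}(-1)^{|\mathcal N|}=0$,

$$\prod_{t\in S}r_t=\sum_{\mathcal N\subseteq S}(-1)^{|\mathcal N|}\Big(\frac{Y_{(S\setminus\mathcal N,\mathcal N)}}{s_{(S\setminus\mathcal N,\mathcal N)}}-1\Big),$$

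$$\prod_{t\in S}p_tr_t=\sum_{\emptyset\ne\mathcal N\subseteq S}(-1)^{|\mathcal N|}\Big(\frac{Y_{(\emptyset,\mathcal N)}}{s_{(\emptyset,\mathcal N)}}-1\Big).$$

Apply (3) and average over $S$. The first identity gives $D_q(r)\le(2/\tau)^q\varepsilon$. Queries with $\mathcal P=\emptyset$ form a fraction $2^{-j}$ of those of length $j$, so their average calibration error is at most $2^j\varepsilon$. The second identity then gives

$$D_q(p\circ r)\le\sum_{j=1}^q\binom qj(2/\tau)^j\varepsilon\le(3/\tau)^q\varepsilon .$$

Under Assumption 1, $\mathbb E[\prod_{t\in S}r_t\mid x]=\prod_{t\in S}f_t$, which proves the last claim. ∎

### A.2. A Moment Inequality

**Lemma 2.** *Let $q$ be even with $2\le q\le T$. Let $|Z_t|\le K$ for all $t$, where $K>0$, and let $D_q(Z)\le D$. Then*

$$\Big\|\sum_tZ_t\Big\|_q\le\Lambda:=20\sqrt q\,\big\||Z|\big\|_q+28qK+2TD^{1/q}.$$

*Proof.* Fix $u\in[-K,K]^T$. Let $U=\sum_tu_t$, let $\sigma_j$ be the $j$-th elementary symmetric polynomial of $u$, and put $R=\sqrt{8q}\,|u|+4qK$. We claim that

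$$U^q\le2^qq!\,\sigma_q+(7R)^q.\tag{4}$$

*Case $|U|>R$.* Put $\theta_j=j!\sigma_j/U^j$ and $P_i=\sum_tu_t^i$. Then $\theta_0=\theta_1=1$, and Newton's identities read

$$\theta_j=\theta_{j-1}+\sum_{i=2}^j(-1)^{i-1}\frac{(j-1)!}{(j-i)!}\,\theta_{j-i}\frac{P_i}{U^i}.$$

We show by induction that $\theta_j\ge\theta_{j-1}/2>0$ for $j\le q$. The induction hypothesis gives $0<\theta_{j-i}\le2^{i-1}\theta_{j-1}$. Also $(j-1)!/(j-i)!\le q^{i-1}$ and $|P_i|\le|u|^2K^{i-2}$. Hence

$$|\theta_j-\theta_{j-1}|\le\theta_{j-1}\,\frac{2q|u|^2}{U^2}\sum_{l\ge0}\Big(\frac{2qK}{|U|}\Big)^l\le\theta_{j-1}\cdot\frac14\cdot2 .$$

Thus $\theta_q\ge2^{-q}$, which implies (4).

*Case $|U|\le R$.* For complex $\zeta$ we have $|1+\zeta|^2\le\exp(2\,\mathrm{Re}\,\zeta+|\zeta|^2)$. Apply Cauchy's estimate to $\prod_t(1+wu_t)=\sum_j\sigma_jw^j$ on the circle $|w|=q/R$. This gives

$$q!\,|\sigma_q|\le q^q(R/q)^q\exp(q+q/16)\le(3R)^q.$$

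The right side of (4) is then at least $(7^q-6^q)R^q\ge U^q$.

Now set $u=Z$ in (4) and take expectations. We have $q!\,|\mathbb E\sigma_q|\le T^qD$, so $\|U\|_q\le2TD^{1/q}+7\|R\|_q\le\Lambda$. ∎

### A.3. Chaining

Let Assumption 2 hold. Partition $[0,1]^d$ into nested dyadic cubes. Let $\eta^{(j)}(x)$ be the value of $(g_t)_t$ at the center of the cube of side $2^{-j}$ that contains $z(x)$. Each coordinate of $\eta-\eta^{(j)}$ is at most $2^{-j}$ in absolute value. For even $q$ with $2\le q\le T$ and an integer $J\ge0$, put

$$A_J=\sum_{j=0}^J2^{j(d/q-1)}\ge1 .$$

**Lemma 3.** *In the setting of Lemma 2, suppose also that $D_q(p\circ Z)\le D$. Then $\|\langle\eta^{(J)}-p,Z\rangle\|_q\le2A_J\Lambda$.*

*Proof.* For fixed $c\in[-1,1]^T$, Lemma 2 applied to $c\circ Z$ gives $\|\langle c,Z\rangle\|_q\le\Lambda$. Applied to $p\circ Z$, it gives $\|\langle p,Z\rangle\|_q\le\Lambda$.

Put $\Delta_0=\eta^{(0)}$ and $\Delta_j=\eta^{(j)}-\eta^{(j-1)}$. The vector $\Delta_j$ takes at most $2^{jd}$ values $c$, each of sup norm at most $2^{-j}$. Since $|\langle\Delta_j,Z\rangle|^q\le\sum_c|\langle c,Z\rangle|^q$, we obtain

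$$\|\langle\Delta_j,Z\rangle\|_q\le2^{jd/q}\,2^{-j}\Lambda .$$

Sum over $j\le J$ and add the bound for $\langle p,Z\rangle$. ∎

For independent labels we can take $Z$ proportional to the error itself, so that $\Lambda$ shrinks with the error.

**Lemma 4.** *Let Assumption 2 hold. Let $Z_t=w_t(x)e_t(x)$ with $1\le w_t\le K$, and suppose that $D_q(Z)\le D$ and $D_q(p\circ Z)\le D$. Then, for an absolute constant $C$ and every $J\ge0$,*

$$\mathrm{Err}(p)\le CK^2\Big(4^{-J}+\frac{qA_J^2}{T}+A_JD^{1/q}\Big).\tag{5}$$

*Proof.* Pointwise,

$$|e|^2\le\langle e,Z\rangle\le|\langle\eta^{(J)}-p,Z\rangle|+K2^{-J}\sqrt T\,|e| .$$

Put $M=\||e|\|_q$. Then $M^2\le\||e|^2\|_q$ and $\||Z|\|_q\le KM$. Taking $L^q$ norms and using Lemma 3 gives $M^2\le aM+b$, where

$$a=40K\sqrt q\,A_J+K2^{-J}\sqrt T,\qquad b=56qKA_J+4A_JTD^{1/q}.$$

Hence $M^2\le a^2+2b$. Finally, $T\,\mathrm{Err}(p)\le M^2$ because $q\ge2$. ∎

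### A.4. Upper Bounds in Theorem 1

Fix an even $q$ with $2\le q\le\kappa$. Put $K=2/\tau$ and $D=(3/\tau)^q\varepsilon$. Under Assumption 1, Lemma 1 shows that (5) holds, with $Z=f$.

Without Assumption 1, apply Lemma 3 to $Z=r$. Here $|r|\le K\sqrt T$, so $\Lambda\le48K\sqrt{qT}+2TD^{1/q}$. Since $\eta^{(J)}-p$ is a function of $x$,

$$T\,\mathrm{Err}(p)\le\mathbb E\langle e,f\rangle=\mathbb E\langle\eta^{(J)}-p,r\rangle+\mathbb E\langle\eta-\eta^{(J)},f\rangle\le2A_J\Lambda+K2^{-J}T\sqrt{\mathrm{Err}(p)} .$$

Solving this inequality gives

$$\mathrm{Err}(p)\lesssim4^{-J}+A_J\big(T^{-1/2}+\varepsilon^{1/q}\big).\tag{6}$$

Define

$$\nu_q=\begin{cases}T^{-q/(2d)}&\text{for (1)},\\T^{-q/(2(d+q))}&\text{for (2)},\end{cases}\qquad\rho_q=\max\big(\nu_q,\varepsilon^{1/(d+q)}\big)\in(0,1].\tag{7}$$

Choose $J$ with $\rho_q/2<2^{-J}\le\rho_q$. As $q<d$, we have $A_J\lesssim\rho_q^{1-d/q}$. In both cases $\varepsilon^{1/q}\le\rho_q^{1+d/q}$. Also $T^{-1}\le\rho_q^{2d/q}$ for (1), and $T^{-1/2}\le\rho_q^{1+d/q}$ for (2). Every term of (5), respectively (6), is therefore $\lesssim\rho_q^2$. Minimizing over $q$ gives the upper bounds. ∎

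### A.5. Proof of Theorem 2

Use (5) with $Z=f$, $K=2/\tau$ and $D=0$.

- If $\kappa>d$, take $q=\kappa$. Then $A_J$ is bounded, and we let $J\to\infty$.
- If $\kappa=d$, take $q=d$ and $J=\lceil\log_2T\rceil$. Then $A_J=J+1$.
- If $k\ge2d$, take $q=2d$. Then $A_J\le(1-2^{-1/2})^{-1}$, and $J\to\infty$ gives $C_\tau d/T$.

For the lower bounds, note that $T\ge d$ in each case. Let $x$ be uniform on $[0,1]^d$. Take conditionally independent labels with $\eta_t=1/4+x_t/2$ for $t\le d$, and $\eta_t=1/2$ otherwise. Then $y$ is uniform on $\{0,1\}^T$, so $p\equiv1/2$ is calibrated on every query. Its error is $d/(48T)$. ∎

## Appendix B. Lower Bounds

We perturb the posteriors on small cubes, with signs taken from a linear code. Short queries do not detect the perturbation at all, and only a small fraction of longer ones do.

### B.1. The Code

Given $a_1,\dots,a_m\in\mathbb F_2^n$, call a nonempty index set $I$ *null* if $\sum_{b\in I}a_b=0$.

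**Lemma 5.** *Let $h$ be an integer with $0\le h\le k/2$, and let $2^n\ge2(2m)^h$. There are vectors $a_1,\dots,a_m\in\mathbb F_2^n$ such that every null set has at least $2h+2$ elements and, for each $l\le k$, there are at most $k2^{h+1}m^l2^{-n}$ null sets of size $l$.*

*Proof.* Choose $\lambda$ with $m<2^\lambda\le2m$, and distinct nonzero $\alpha_b\in\mathbb F_{2^\lambda}$. Put

$$a_b=(1,\alpha_b,\alpha_b^3,\dots,\alpha_b^{2h-1},\omega_b),$$

with $h$ powers of $\alpha_b$. The $\omega_b$ are independent and uniform in $\mathbb F_2^{n'}$, where $n'=n-1-h\lambda\ge0$.

Call a nonempty set $I$ a *candidate* if the first $1+h\lambda$ bits of its vectors sum to zero. Its size is then even. By repeated squaring, $\sum_{b\in I}\alpha_b^i=0$ for all $1\le i\le2h$. A Vandermonde determinant rules out $|I|\le2h$, so $|I|\ge2h+2$.

Two distinct candidates of size $l$ cannot share $l-h$ elements, since their symmetric difference would be a candidate of size at most $2h$. So there are at most $m^{l-h}$ candidates of size $l$. Each is null with probability $2^{-n'}\le2^{h+1}m^h2^{-n}$.

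If $N_l$ counts the null sets of size $l$, it follows that $\mathbb E\sum_{l\le k}N_l/m^l\le k2^{h+1}2^{-n}$. Some choice of the $\omega_b$ meets this bound. ∎

### B.2. The Distribution

**Lemma 6.** *Let $h$ be an integer with $0\le h\le k/2$, let $\delta=2^{-J}$, and let $B\le\min(T,\delta^{-2})$ be a positive odd integer. Suppose that*

$$\delta^{-d}\ge2(4T/B)^h.\tag{8}$$

*There is a distribution satisfying Assumption 2, and also Assumption 1 if $B=1$, for which the network $p\equiv1/2$*

1. *has $\mathrm{Err}(p)\ge2^{-d-6}\delta^2$;*
2. *has $\mathrm{CE}(Q)=0$ for all queries of length at most $2h+1$;*
3. *is $(k,C_k\delta^{d+2h+2})$-calibrated, where $C_k$ depends only on $k$.*

*Proof.* Put $m=\lceil T/B\rceil\le2T/B$ and $n=Jd$. By (8), Lemma 5 applies.

Let $x$ be uniform on $[0,1]^d$. Index the $2^n$ cubes of side $\delta$ by $\mathbb F_2^n$, and let $w(x)$ be the index of the cube containing $x$. Let $\psi(x)\in[0,\delta/2]$ be the sup-norm distance from $x$ to the union of the cube boundaries. Then $w$ is uniform and independent of $\psi$, and $P(\psi\ge\delta/4)=2^{-d}$. Define

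$$\phi_b(x)=(-1)^{\langle a_b,w(x)\rangle}\psi(x),\qquad b=1,\dots,m .$$

Each $\phi_b$ is 1-Lipschitz on every cube and vanishes on the boundaries, so it is 1-Lipschitz on $[0,1]^d$.

We create $m$ blocks of $B$ signs $\xi_t=2y_t-1$, and keep the first $T$ as labels. Let

$$\gamma=2^{1-B}\binom{B-1}{(B-1)/2}\ge\frac1{2\sqrt B}\ge\frac\delta2$$

be the probability that $B-1$ fair signs sum to zero. Given $x$, the blocks are independent, and block $b$ takes the value $\xi\in\{\pm1\}^B$ with probability

$$2^{-B}\big(1+\phi_b(x)\,\mathrm{Maj}(\xi)/\gamma\big),$$

where $\mathrm{Maj}$ is the majority sign. This is a probability distribution because $|\phi_b|\le\gamma$ and $\mathrm{Maj}$ is odd.

For a nonempty subset $V$ of block $b$,

$$\mathbb E\Big[\prod_{t\in V}\xi_t\,\Big|\,x\Big]=\phi_b(x)\,\mu_V/\gamma ,$$

where $\mu_V$ is the mean of $\mathrm{Maj}(\xi)\prod_{t\in V}\xi_t$ under fair signs. Averaging first over one sign in $V$ gives zero unless the other $B-1$ signs sum to zero. Hence $|\mu_V|\le\gamma$, and $\mu_V=\gamma$ when $|V|=1$.

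In particular, $\eta_t=(1+\phi_b)/2$ for $t$ in block $b$. So Assumption 2 holds, and $\mathrm{Err}(p)=\mathbb E\psi^2/4$. This proves item 1.

For any nonempty set $V$ of labels, let $I(V)$ be the set of blocks it meets. Multiplying over blocks and averaging over $w$ gives

$$\Big|\mathbb E\prod_{t\in V}\xi_t\Big|\le\delta^{|I(V)|}\,\mathbb 1_{I(V)\text{ null}}\le\delta^{2h+2}\,\mathbb 1_{I(V)\text{ null}}.\tag{9}$$

A query on a label set $S$ has constant score $2^{-|S|}$, and $Y_Q=\prod_{t\in S}(1\pm\xi_t)/2$. Therefore

$$\mathrm{CE}(Q)\le2^{-|S|}\sum_{\emptyset\ne V\subseteq S}\Big|\mathbb E\prod_{t\in V}\xi_t\Big|.\tag{10}$$

Null sets have at least $2h+2$ elements, so item 2 follows.

For $i\le k$, the number of sets $V$ of size $i$ with $I(V)$ null is at most

$$\sum_{l\le i}k2^{h+1}m^l\delta^d(lB)^i\le k^{i+2}2^{h+1}(2T)^i\delta^d .$$

Since $\binom Ti\ge(T/k)^i$, they form a fraction at most $C_k\delta^d$ of all sets of size $i$. Averaging (10) over $S$ and using (9) proves item 3. ∎

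### B.3. Lower Bounds in Theorem 1

Use the notation (7), with $\nu_0=1$, and put $\rho=\min\{\rho_2,\rho_4,\dots,\rho_\kappa\}$. The right side of (1), respectively (2), is at most $2\rho^2$.

Let $q=2h$ be the largest element of $\{0,2,\dots,\kappa\}$ with $\nu_q\ge\rho$. Fix $c\in(0,1)$ such that $c^{-d}\ge2\cdot8^k$ and $cC_k\le1$. Choose $\delta=2^{-J}$ with $c\rho/2<\delta\le c\rho$. Then $\delta\le c\nu_q$, and we verify (8) as follows.

- For (1), take $B=1$. Then $\delta^{-d}\ge c^{-d}T^h\ge2(4T)^h$.
- For (2), let $B$ be the largest odd integer not exceeding $\min(T,\delta^{-2})$, so that $T/B\le2\max(1,T\delta^2)$. The inequalities $\delta\le c$ and $\delta\le cT^{-h/(d+2h)}$ give $\delta^{-d}\ge c^{-d}\max(1,T\delta^2)^h\ge2(4T/B)^h$.

Lemma 6 now yields a distribution on which $p\equiv1/2$ has error $\gtrsim\rho^2$. It remains to check calibration.

If $q=\kappa$, then $2h+1\ge k$, and the network is $(k,0)$-calibrated. Otherwise $\nu_{q+2}<\rho\le\rho_{q+2}$, which forces $\varepsilon\ge\rho^{d+q+2}$. Then $C_k\delta^{d+q+2}\le\varepsilon$, and the network is $(k,\varepsilon)$-calibrated. ∎

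## Appendix C. Proof of Theorem 3

**(a)** We use the Gram matrix decomposition familiar from factor analysis. Put $v_t=\mathbb Ee_t^2$. Calibration of single labels gives $\mathbb E[\eta_t\mid p_t]=p_t$, so $\mathbb E\eta_t^2=\mathbb Ep_t^2+v_t$. Calibration of pair queries and Assumption 1 give $\mathbb E\eta_t\eta_{t'}=\mathbb Ep_tp_{t'}$ for $t\ne t'$. Thus

$$G:=\mathbb E\,\eta\eta^\top=\mathbb E\,pp^\top+\mathrm{diag}(v)\succeq\mathrm{diag}(v).$$

Suppose that $n=2m^d$ labels have $v_t>1/(2m^2)$, and restrict all vectors to these labels. Divide $[0,1]^d$ into $m^d$ equal cubes. The values of $(g_t)_t$ at their centers span a subspace of $\mathbb R^n$ of dimension at most $n/2$. Let $\Pi$ project onto its orthogonal complement.

Each $\eta(x)$ is within $1/(2m)$ of one of these center values in every coordinate, so

$$\mathrm{tr}(\Pi G)=\mathbb E|\Pi\eta|^2\le\frac n{4m^2}.$$

But $\mathrm{tr}\,\Pi\ge n/2$ gives $\mathrm{tr}(\Pi G)\ge\sum_t\Pi_{tt}v_t>n/(4m^2)$, a contradiction.

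**(b)** Lemma 1 applies with $\tau\min_t\pi_t$ in place of $\tau$. As $\varepsilon=0$, it gives $D_\kappa(f)=D_\kappa(p\circ f)=0$. Put $\tilde\eta_t=\eta_t/\pi_t$ and $\tilde p_t=p_t/\pi_t$. Then $D_\kappa(\tilde p\circ f)=0$ as well, and

$$f_t=w_t(\tilde\eta_t-\tilde p_t),\qquad w_t=\frac1{\tilde p_t(1-p_t)}\in[1,\tau^{-2}].$$

Apply Lemma 4 to $\tilde\eta$ and $\tilde p$, with $q=\kappa$, $D=0$ and $2^{-J}\asymp T^{-\kappa/(2d)}$.

**(c)** Let $|S|=\kappa$. Conditioning on $(p_t)_{t\in S}$ shows that $\prod_{t\in S}(y_t-p_t)$ and $\prod_{t\in S}p_t(y_t-p_t)$ have mean zero. By Assumption 1, $D_\kappa(e)=D_\kappa(p\circ e)=0$. Apply Lemma 4 with $Z=e$, $K=1$, and $q$ and $J$ as in (b). ∎
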